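# Beyond Convex Equivalence: Approximating the Maximal Expected Utilities of Multi-Objective Influence Diagrams of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wilson and Marinescu showed that variable elimination solves influence diagrams with partially ordered utilities, subject to two provisos: uncertainty values must have inverses, and the answer is determined only up to an equivalence based on convex closure. This paper weakens both. First, inverses can be replaced by a conditioning property, which is also necessary if elimination is to work for all ordered utility structures. Second, for rational probabilities and utilities in $\mathbb{R}^d$, convex closure can be replaced by an arbitrarily small additive error. We compute deterministic policies whose expected utilities come within $\varepsilon$ times the utility range of the expected utility of every deterministic policy. For fixed $d$, $\varepsilon$ and induced width, the time is polynomial. Under standard complexity assumptions, even with two objectives and width three, the exponent must grow as a power of $1/\varepsilon$, and relative error $0.1$ is unattainable in polynomial time.

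*Keywords:* Influence diagrams, variable elimination, partially ordered utility, Pareto set, deterministic policies, approximation schemes

## 1. Introduction

An influence diagram describes a sequential decision problem through local tables of uncertainty and utility. If utilities are vectors of objectives, or intervals, there is usually no single best expected utility. Solving the diagram then means describing the maximal elements of the set $\mathcal W$ of expected utilities of all policies. Throughout this paper, policies are deterministic and may use everything observed so far.

The central result of Wilson and Marinescu [1, Theorem 4] states that sequential variable elimination computes a set *equivalent* to $\max\mathcal W$. Its proof divides by uncertainty values, which excludes calculi such as qualitative possibility theory. Moreover, the equivalence compares only convex closures. The computed set can miss maximal values by half of the utility range, and it does not reveal which intermediate trade-offs a policy can attain.

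### 1.1. Contributions

We obtain the following results.

- The conclusion of [1, Theorem 4] holds over every commutative semiring with *conditioning*. Over any other commutative semiring it fails for some utility structure (Theorem 1).
- For rational probabilities and utilities in $\mathbb R^d$, the set $\mathcal W$ itself can be approximated to within $\varepsilon$ times the utility range. For fixed $d$ and $\varepsilon$, the time is polynomial in the input length and the size bound on the elimination tables (Theorem 2). This is our main result.
- Unless P = NP, the scheme cannot be made fully polynomial, the additive error cannot be made relative, and no efficiently constructed sequence of the usual set operations yields $\max\mathcal W$ exactly. Under the Exponential Time Hypothesis (ETH), the exponent must grow as a power of $1/\varepsilon$ (Theorem 3 and Corollary 2).

The difficulty is that an observation which is irrelevant to a decision can still be used to randomize it. Independent parts of a diagram therefore interact, and even at width two the joint state can take exponentially many values. We isolate the small tree of likely histories of a policy. Outside this tree, convex closure causes little error. Inside it, the effect of the policy is a sum of non-negative local terms, which can be rounded and computed by elimination.

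### 1.2. Outline of the Article

Section 2 gives the definitions and an example. Section 3 treats elimination without division, Section 4 the approximation scheme, and Section 5 the lower bounds. Sections 6 and 7 discuss related work and conclude. The longer proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Some Notation

Uncertainty values form a commutative semiring $Q$. A *utility structure* over $Q$ is a commutative monoid $(U,+,0)$ with a product $Q\times U\to U$ satisfying
$$1u=u,\quad 0u=0,\quad p(qu)=(pq)u,\quad q(u+v)=qu+qv,\quad (p+q)u=pu+qu,$$
and with a partial order $\succeq$ such that $u\succeq v$ implies $u+x\succeq v+x$ and $qu\succeq qv$. In [1] it is further assumed that $Q$ is a *positive semifield*: non-zero elements have inverses, and $p+q=0$ forces $p=q=0$.

Sums and scalar multiples of subsets of $U$ are taken elementwise. We write $\max A$ for the set of undominated elements of $A$. The convex closure $\mathcal C(A)$ consists of the finite sums $\sum_j q_ja_j$ with $a_j\in A$ and $\sum_jq_j=1$. Expanding sums shows, for any $Q$, that
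$$A\subseteq\mathcal C(A)=\mathcal C(\mathcal C(A)),\qquad \mathcal C(A)+\mathcal C(B)\subseteq\mathcal C(A+B),\qquad q\,\mathcal C(A)=\mathcal C(qA).\tag{1}$$
As in [1], $A\equiv B$ means that each element of $\mathcal C(A)$ is weakly dominated by an element of $\mathcal C(B)$, and conversely. For finite $A$ we have $A\equiv\max A$.

### 2.2. Influence Diagram Systems

An *ID-system* [1] has a directed acyclic graph $G$ on chance and decision variables with finite domains. The graph totally orders the decisions, and a parent of one decision is a parent of all later ones. Each chance variable $X$ has a $Q$-valued table $P_X$ on $X$ and its parents, with $\sum_XP_X$ constant. There is also a collection of $U$-valued utility functions, whose scopes we may take to be non-empty. Let $P$ be the product of the $P_X$, and $u$ the sum of the utility functions.

Fix a *legal sequence* $Y_1,\dots,Y_n$, that is, an ordering of the variables in which each decision is preceded by exactly its parents. A *history* of length $t$ assigns values to $Y_1,\dots,Y_t$. It is *complete* if $t=n$, and otherwise is a *chance history* or a *decision history* according to the type of $Y_{t+1}$. A *policy* $\pi$ picks a value at each decision history. Its expected utility $EU_\pi$ is the sum of $P(h)u(h)$ over the complete histories $h$ consistent with it. We put $\mathcal W=\{EU_\pi\}$.

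Let $k$ be the largest domain size. Let $w$ be the induced width, along the legal sequence, of the graph that joins variables occurring in a common input table. Arcs into decisions are not counted.

### 2.3. A Coin-Tossing Decision Problem

A fair coin is observed, and then a decision selects utility $(1,0)$ or $(0,1)$. Under the Pareto order, the maximal expected utilities are $(1,0)$, $(\frac12,\frac12)$ and $(0,1)$. The middle one is obtained by copying the coin. Elimination returns only the other two, because no utility function involves the coin. It returns the same set when the coin is hidden, although $(\frac12,\frac12)$ is then unattainable.

## 3. Variable Elimination without Division

### 3.1. Conditioning and Example Formalisms

**Definition 1** (conditioning). *$Q$ has conditioning if for all $p,q\in Q$ there are $a,b\in Q$ with $a+b=1$, $p=(p+q)a$ and $q=(p+q)b$.*

By induction, any $q_1,\dots,q_m$ with sum $q$ can then be written as $q_j=qa_j$ with $\sum_ja_j=1$. We treat finding the $a_j$ as a basic operation.

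Positive semifields have conditioning. So does $([0,1],\max,*)$ for any continuous t-norm $*$, including $\min$: if $p\ge q$, take $a=1$ and solve $p*b=q$ by continuity. The property also passes to finite products of semirings. Neither $([0,1],\max,\min)$ nor $\mathbb R_{\ge0}^2$ is a semifield.

### 3.2. The Bucket Structure

Identify $Y_i$ with $i$, and put each input table in the bucket of its last variable. For $i=n,\dots,1$, let the *context* $S_i$ consist of the variables other than $i$ that occur in a table of bucket $i$, or in $S_c$ for a child $c$ of $i$. The *parent* of $i$ is $\max S_i$, and $i$ is a *root* if $S_i$ is empty.

This defines a forest, and $w=\max_i|S_i|$. We have $S_c\subseteq S_i\cup\{i\}$ for each child $c$ of $i$. Hence a table in bucket $j$ involves only $j$ and its ancestors. Write $\mathrm{ch}(i)$ for the children of $i$, and $r_i$ for the sum of the utility functions in bucket $i$. A table applied to an assignment ignores variables outside its scope.

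**Lemma 1.** *If $Q$ has conditioning, bucket elimination computes $Z\in Q$ and, for each chance variable $i$, a table $p_i(y\mid s)$ on $Y_i$ and $S_i$, such that $\sum_yp_i(y\mid s)=1$ for all $s$, and $P=Z\prod_ip_i$.*

The proof is in Appendix A. Next, for $i=n,\dots,1$ and each assignment $s$ to $S_i$, define
$$A_i'(s,y)=r_i(s,y)+\sum_{c\in\mathrm{ch}(i)}A_c(s,y),\qquad
A_i(s)=\begin{cases}\sum_y p_i(y\mid s)A_i'(s,y)& i\text{ chance},\\ \bigcup_yA_i'(s,y)& i\text{ decision}.\end{cases}\tag{2}$$
The algorithm returns $B=\max\big(Z\sum_{c\text{ root}}A_c\big)$. All the operations are monotone and all the sets are finite, so dominated elements can be discarded at every step without changing $B$.

### 3.3. Sequential Elimination Result

**Theorem 1.** *Let $Q$ be a commutative semiring.*

*(i) If $Q$ has conditioning then, for every utility structure and every ID-system over $Q$, the algorithm above uses tables on at most $w+1$ variables and returns a set $B\subseteq\mathcal W$ with $B\equiv\max\mathcal W$.*

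*(ii) Otherwise there are a utility structure and an ID-system with two variables on which bucket elimination returns a set that is not equivalent to $\max\mathcal W$.*

**Proof:** (i) Let $\Gamma_t$ be the set of $c>t$ that are roots or whose parent is at most $t$. We obtain $\Gamma_{t+1}$ from $\Gamma_t$ by replacing $t+1$ with its children. A history $h$ of length $t$ assigns $S_c$ for every $c\in\Gamma_t$, so we can define
$$r(h)=\sum_{i\le t}r_i(h),\qquad A(h)=r(h)+\sum_{c\in\Gamma_t}A_c(h).$$
Define $W(h)$ to be $\{u(h)\}$ at a complete history, $\bigcup_yW(hy)$ at a decision history, and $\sum_yp_{t+1}(y\mid h)W(hy)$ at a chance history. A policy makes independent choices at different histories, so Lemma 1 gives $\mathcal W=ZW(\emptyset)$. We show by downward induction on $t$ that
$$A(h)\subseteq W(h)\subseteq\mathcal C(A(h)).\tag{3}$$
This is clear for $t=n$. Otherwise let $i=t+1$ and $E=r(h)+\sum_{c\in\Gamma_t\setminus\{i\}}A_c(h)$. Then $A(h)=E+A_i(h)$ and $A(hy)=E+A'_i(h,y)$.

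If $i$ is a decision, $A(h)=\bigcup_yA(hy)$, and (3) follows. If $i$ is a chance variable, then
$$\sum_yp_i(y\mid h)A(hy)=E'+A_i(h),\qquad\text{where } E'=\sum_yp_i(y\mid h)E.$$
Since the coefficients sum to $1$, we have $E\subseteq E'\subseteq\mathcal C(E)$. The induction hypothesis and (1) now give both inclusions.

Thus $ZA(\emptyset)$ is a subset of $\mathcal W$ with the same convex closure. As $B=\max(ZA(\emptyset))$, part (i) follows.

(ii) Suppose Definition 1 fails for $p,q$. Take $U=Q^2$, ordered by equality. In the example of Section 2.3, give the two sides of the coin the values $p$ and $q$. Elimination returns $\{(p+q,0),(0,p+q)\}$, whose convex closure consists of the pairs $((p+q)a,(p+q)b)$ with $a+b=1$. This closure omits $(p,q)$, which belongs to $\max\mathcal W=\mathcal W$. □

## 4. Approximating the Set of Expected Utility Values

Now let $Q=\mathbb R_{\ge0}$ and $U=\mathbb R^d$, with the Euclidean norm. This covers multi-objective utility, with or without trade-offs, and interval-valued utility. Assume that all input entries are rational and that $\sum_XP_X=1$.

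We are given a rational $\Delta>0$ that bounds the diameter of $\{u(h):h\text{ complete},\,P(h)>0\}$. Let $N$ be the input length plus $nk^{w+1}$.

**Theorem 2.** *Under these assumptions there is a deterministic algorithm that, given a rational $\varepsilon\in(0,1]$, lists policies together with their exact expected utilities, such that every element of $\mathcal W$ is within distance $\varepsilon\Delta$ of a listed value. Its running time is*
$$f(d,\varepsilon)\,N^{O(\varepsilon^{-3})},$$
*where $f$ is computable and the constant in the exponent is absolute.*

For the coin problem and small $\varepsilon$, the list must contain $(\frac12,\frac12)$ when the coin is observed. It cannot contain this value when the coin is hidden.

The theorem does not mention the order, so one list serves for every $\succeq$.

**Corollary 1.** *Let $\mathcal F$ be the set of listed values, and let $\succeq$ be any partial order making $\mathbb R^d$ a utility structure. For every $x\in\mathcal W$ there are $v\in\max\mathcal F$ and $e\in\mathbb R^d$ with $\|e\|\le\varepsilon\Delta$ and $v+e\succeq x$. The set $\max(\mathcal F\cup B)\subseteq\mathcal W$ has the same property and is also equivalent to $\max\mathcal W$.*

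**Proof:** Write $x=x'+e$ with $x'\in\mathcal F$ and $\|e\|\le\varepsilon\Delta$, and choose a maximal $v\succeq x'$. The last claim follows from $B\subseteq\mathcal F\cup B\subseteq\mathcal W$ and Theorem 1. □

The time bound concerns $\mathcal F$ only; we claim no bound on the size of $B$.

For the proof of Theorem 2, rescale so that $\Delta=1$, and put
$$\eta=1/\lceil 11/\varepsilon\rceil,\qquad\delta=\eta^2.$$
Fix a finite set $\Theta$ of rational vectors in the unit ball such that every unit vector is within $\eta$ of some $\theta\in\Theta$. It depends only on $d$ and $\eta$.

Summing the identity in Lemma 1 over the chance variables shows that $Z=1$. Let $p(h)$ be the product of the factors $p_i$ along a history $h$. We use two facts repeatedly. Histories that are consistent with one policy, and none of which extends another, have total probability at most $1$. Also, all sets $W(h)$ with $p(h)>0$ lie in one convex set of diameter at most $1$.

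### 4.1. Local Policies and Regret

For $\theta\in\Theta$, run recursion (2), but at each decision keep only one vector, maximizing $\langle\theta,\cdot\rangle$. This gives vector-valued tables $a_i^\theta$, and a policy $\sigma_\theta$ that makes the maximizing choices. For $h$ of length $t$, put
$$J_\theta(h)=r(h)+\sum_{c\in\Gamma_t}a_c^\theta(h).$$
Then $J_\theta(h)$ equals $u(h)$ at complete histories, $\sum_yp_{t+1}(y\mid h)J_\theta(hy)$ at chance histories, and $J_\theta(h\,\sigma_\theta(h))$ at decision histories. So it is the conditional expected utility of following $\sigma_\theta$ from $h$.

At a decision history of length $i-1$, the *regret* of a value $y$ is
$$g_\theta(h,y)=\langle\theta,J_\theta(h)-J_\theta(hy)\rangle=\Big\langle\theta,\;a_i^\theta(h)-r_i(h,y)-\sum_{c\in\mathrm{ch}(i)}a_c^\theta(h,y)\Big\rangle .$$
It is non-negative, it vanishes for the choice of $\sigma_\theta$, and it depends only on $y$ and the values of $S_i$.

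Each entry of $p_i$ is a ratio of sums of products of input entries. Each entry of $a_i^\theta$ is a sum of utility entries multiplied by at most $n$ such ratios. Common denominators therefore keep all bit lengths polynomial in $N$.

**Lemma 2.** *For every policy $\pi$,*
$$\langle\theta,EU_\pi\rangle=\langle\theta,J_\theta(\emptyset)\rangle-\sum_hp(h)\,g_\theta(h,\pi(h)),$$
*where $h$ ranges over the decision histories consistent with $\pi$.*

**Proof:** Consider $\sum_hp(h)\langle\theta,J_\theta(h)\rangle$, taken over the histories of length $t$ consistent with $\pi$. It equals $\langle\theta,J_\theta(\emptyset)\rangle$ for $t=0$ and $\langle\theta,EU_\pi\rangle$ for $t=n$. A chance step leaves it unchanged. A decision step lowers it by $\sum_h p(h)g_\theta(h,\pi(h))$. □

### 4.2. Trunks

**Definition 2** (trunk). *A trunk is a non-empty prefix-closed set $T$ of histories in which each decision history $h$ has exactly one extension by a single value, denoted $h\,T(h)$. An exit is a history $hy\notin T$ where $h\in T$ is a chance history. A policy follows $T$ if it picks $T(h)$ at every decision history $h\in T$.*

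For a policy $\pi$, let $T_\pi$ consist of the histories consistent with $\pi$ that have probability at least $\delta$. This is a trunk with at most $1/\delta$ leaves, and $\pi$ follows it.

For a trunk $T$, let $x_\theta(T)$ be the expected utility of following $T$ and using $\sigma_\theta$ after any exit. Put
$$\rho_\theta(T)=\sum_{\text{decision histories }h\in T}p(h)\,g_\theta(h,T(h)).$$
By Lemma 2, every policy $\pi$ that follows $T$ satisfies
$$\langle\theta,EU_\pi\rangle\le\langle\theta,J_\theta(\emptyset)\rangle-\rho_\theta(T)=\langle\theta,x_\theta(T)\rangle.\tag{4}$$
Since $J_\theta(\emptyset)$ and $x_\theta(T)$ belong to $\mathcal W$, we also have $0\le\rho_\theta(T)\le1$.

If all exits are unlikely, a mixture of the values $x_\theta(T)$ can nearly be attained without randomizing.

**Lemma 3.** *Let every exit of $T$ have probability at most $4\delta$, and let $\lambda$ be a rational probability vector on $\Theta$. In time polynomial in $N$, $|T|$ and the sizes of $\Theta$ and $\lambda$, one can find a policy $\pi$, and its value, with $\|EU_\pi-\sum_\theta\lambda_\theta x_\theta(T)\|\le2\eta$.*

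**Proof:** Let $h_1,\dots,h_m$ be the exits of positive probability, and let $\bar J_j=\sum_\theta\lambda_\theta J_\theta(h_j)$. Starting from $b_0=0$, choose $\theta_j$ to minimize $\langle b_{j-1},J_\theta(h_j)\rangle$, and put
$$b_j=b_{j-1}+p(h_j)\big(J_{\theta_j}(h_j)-\bar J_j\big).$$
A minimum is at most an average, so the added vector has non-positive inner product with $b_{j-1}$. Its norm is at most $p(h_j)$. Hence $\|b_m\|^2\le\sum_jp(h_j)^2\le4\delta$.

Let $\pi$ follow $T$ and use $\sigma_{\theta_j}$ after $h_j$. After an exit of probability zero it may use any $\sigma_\theta$. Then $EU_\pi=\sum_\theta\lambda_\theta x_\theta(T)+b_m$. □

There can be exponentially many trunks, even with one leaf. The next result, proved in Appendix B, shows that a short list suffices.

**Proposition 1.** *In time $f(d,\eta)N^{O(\eta^{-3})}$ one can compute a list of trunks, each with at most $1/\delta$ leaves and with all exits of probability at most $4\delta$, that has the following property. For every policy $\pi$, some listed $T'$ satisfies*
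$$\rho_\theta(T')\le\rho_\theta(T_\pi)+7\eta\qquad\text{for all }\theta\in\Theta.$$

### 4.3. The Algorithm

Let $\Lambda$ be the set of probability vectors on $\Theta$ whose entries are multiples of $\eta/|\Theta|$.

**Algorithm 1**

1. Compute the tables $p_i$, and the tables $a_i^\theta$ for all $\theta\in\Theta$.
2. Compute the list of trunks of Proposition 1.
3. For each listed trunk and each $\lambda\in\Lambda$, output the policy of Lemma 3 and its value.

**Proof of Theorem 2:** The size of $\Lambda$ depends only on $d$ and $\eta$, so the time bound follows from Proposition 1 and Lemma 3.

Let $x=EU_\pi$, and let $T'$ be given by Proposition 1. Applying (4) to $T_\pi$ and to $T'$ gives
$$\langle\theta,x-x_\theta(T')\rangle\le7\eta\qquad\text{for all }\theta\in\Theta.$$
Let $z$ be the point nearest to $x$ in the convex hull of the $x_\theta(T')$. If $z\ne x$, let $\varphi=(x-z)/\|x-z\|$ and choose $\theta\in\Theta$ within $\eta$ of $\varphi$. Then
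$$\|x-z\|\le\langle\varphi,x-x_\theta(T')\rangle\le7\eta+\eta\|x-x_\theta(T')\|\le8\eta .$$

Write $z=\sum_\theta\lambda_\theta x_\theta(T')$. Round the weights down to multiples of $\eta/|\Theta|$, and give the remainder to one of them. The result lies in $\Lambda$. At most $\eta$ of the weight has moved, so $z$ moves by at most $\eta$. Lemma 3 adds at most $2\eta$. Some output is therefore within $11\eta\le\varepsilon$ of $x$. □

## 5. Complexity

Let $\mathcal K$ be the class of ID-systems as in Section 4 that have two objectives, non-negative utilities, the Pareto order, $k\le3$ and $w\le3$.

**Theorem 3.** *The following hold for $\mathcal K$. Parts (i) and (ii) hold even if only the maximal elements of $\mathcal W$ have to be approximated.*

*(i) Unless P = NP, the guarantee of Theorem 2 cannot be met in time polynomial in $N$ and $1/\varepsilon$.*

*(ii) Unless ETH fails, it cannot be met in time $f(\varepsilon)N^{o(\varepsilon^{-1/3}/\log(1/\varepsilon))}$ for any computable $f$.*

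*(iii) Given $z\in\mathbb Q_{\ge0}^2$, it is NP-hard to distinguish the case where some $x\in\mathcal W$ has $x\ge z$ from the case where no $x\in\mathcal W$ has $1.1x\ge z$.*

The proof is in Appendix C.

A *set program* is a straight-line program that starts from singletons in $\mathbb Q_{\ge0}^2$ and uses $A+A'$, $A\cup A'$, $\max A$, and $qA$ for rational $q\ge0$. On $\mathcal K$, both (2) and the algorithm of [1] are set programs of polynomial size. No rearrangement of this kind can make them exact.

**Corollary 2.** *Unless P = NP, no polynomial-time procedure converts every member of $\mathcal K$ into a set program whose result is $\max\mathcal W$.*

**Proof:** Suppose such a program has $s$ steps. Omit the $\max$ steps; by monotonicity, the maximal elements of the result are unchanged. After each step, keep one point in each cell of a geometric grid of ratio $1+1/(20s)$, treating zero coordinates separately.

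All denominators divide the product of those in the program, and all magnitudes are at most exponential in its size. Hence only polynomially many cells occur, and the computation takes polynomial time. Each final point is dominated by an element of $\mathcal W$. Each element of $\max\mathcal W$ is within a factor $(1+1/(20s))^s\le1.1$ of a final point. This decides the problem in Theorem 3(iii). □

## 6. Related Work

The closest work is [1], whose framework and equivalence we use. Lemma 1 and the proof of Theorem 1 adapt its Propositions 2 and 11 and the classical construction of [2]. Pralet, Verfaillie and Schiex [3] treat algebraic decision models without inverses, for totally ordered utilities. The idea of using conditioning in place of division comes from their work and from the earlier literature on plausibility measures.

Marinescu, Razak and Wilson [4] round the sets produced during elimination to obtain multiplicative $\varepsilon$-coverings. What is covered is a set equivalent to $\max\mathcal W$: in Section 2.3 their method does not produce $(\frac12,\frac12)$. Theorem 3(iii) shows that, for non-negative utilities, a $0.1$-covering of $\mathcal W$ itself is NP-hard to compute. Their later work [5] concerns values that are optimal for some weighting of the objectives.

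Fully polynomial schemes are known for two neighbouring problems. McMahan [6] treats deterministic policies in constrained Markov decision processes with explicitly listed states. Mauá, de Campos and Zaffalon [7] treat single-objective limited memory diagrams with bounded domains and bounded treewidth, where the treewidth counts information arcs. Neither gives Theorem 2. A diagram of bounded $w$ may have exponentially many states, and Section 2.3 shows that deleting an irrelevant information arc can change $\max\mathcal W$.

Several of our tools are standard:

- Lemma 2 is the performance difference identity of Kakade and Langford [8].
- Lemma 3 is a constructive form of the Shapley–Folkman–Starr bound, in the spirit of Cassels [9].
- Guessing the large contributions and rounding the rest is familiar from knapsack schemes [10].
- Geometric grids for Pareto sets are used in [11].
- The first reduction in Appendix C tests equality by two opposite inequalities, as in grid tiling reductions [12].

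The new step is to summarize a trunk by its local regrets and to search for trunks by elimination.

## 7. Conclusion

Conditioning is the exact requirement on uncertainty values for elimination to be correct, up to convex equivalence, for all utility structures. For real probabilities and a fixed number of objectives, that equivalence can be replaced by any fixed additive error, in polynomial time at bounded width.

The scheme is a complexity result, and we make no claim about its practical speed. It does not cover qualitative uncertainty values. The best exponent lies, under ETH, between roughly $\varepsilon^{-1/3}$ and $\varepsilon^{-3}$, and determining it remains open.

## Appendix

### Part A: Proof of Lemma 1

Fix a default value for each decision. For $i=n,\dots,1$, let $f_i(s,y)$ be the product of the uncertainty tables in bucket $i$ and the messages $\phi_c$, $c\in\mathrm{ch}(i)$.

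- If $i$ is a chance variable, put $\phi_i(s)=\sum_yf_i(s,y)$. Use conditioning to write $f_i(s,y)=\phi_i(s)p_i(y\mid s)$ with $\sum_yp_i(y\mid s)=1$.
- If $i$ is a decision, let $\phi_i(s)$ be $f_i(s,y)$ at the default value $y$.

It suffices to show that $f_i$ does not depend on $Y_i$ when $i$ is a decision. Replacing each $f_i$ in turn by $\phi_ip_i$ or by $\phi_i$ then gives the lemma, with $Z=\prod_{c\text{ root}}\phi_c$.

Tables in the subtree of one child involve no variables from the subtree of another. By distributivity, $f_i$ is therefore obtained as follows. Multiply the $P_X$ in the buckets of the subtree of $i$, fix the decisions strictly below $i$ at their defaults, and sum out the chance variables strictly below $i$.

Let $R$ be the set of those $X$ in this product that are descendants of $Y_i$ in $G$. Each $X\in R$ comes after $Y_i$ in the legal sequence, since otherwise it would be a parent of $Y_i$ and $G$ would have a cycle. Both $X$ and $i$ lie on the forest path from the bucket of $P_X$ to its root. So $X$ is strictly below $i$, and is summed out.

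If a factor $P_{X'}$ involves $Y_i$ or a member of $R$, then $X'\in R$. Sum out $R$ first, in reverse topological order of $G$. When its turn comes, each variable occurs only in its own table, and that table sums to a constant. What remains does not involve $Y_i$. □

### Part B: Proving Proposition 1

We use the following published result. A tree decomposition of width $w$ of an $n$-vertex graph can be converted, in polynomial time, into a rooted binary tree decomposition of width $O(w+1)$ and depth $O(\log n)$. See [13], and [14, Theorem 2] for unbounded $w$.

**Lemma 4.** *Let $Z_1,\dots,Z_n$ be variables with at most $K$ values each. For each $i$, let a table on $\{Z_j:j\in S_i\cup\{i\}\}$ be given, each entry of which is either "forbidden" or a vector in $\{0,\dots,b\}^D$. Call an assignment $z$ allowed if it meets no forbidden entry, and let $I(z)$ be the sum of its entries. For $0<\xi\le1$, in time*
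$$K^{O(w+1)}\,n^{O(1)}\,\big(2\xi^{-1}\log(2nb)\big)^{O(D)}$$
*one can list allowed assignments such that, for every allowed $z$, some listed $z'$ satisfies $I(z)/(1+\xi)\le I(z')\le(1+\xi)I(z)$ in every coordinate.*

**Proof:** The sets $S_i\cup\{i\}$ form a tree decomposition of width $w$. Convert it into a binary one of depth $H=O(\log n)$, and assign each table to one bag containing its scope. Put $\xi'=\xi/(2H+2)$. Divide each coordinate axis into the cell $\{0\}$ and the cells $[(1+\xi')^j,(1+\xi')^{j+1})$ for $j\ge0$.

Process the bags from the leaves upwards. For each assignment to a bag, form all consistent combinations of one stored extension from each child. Add the tables assigned to the bag, and reject forbidden combinations. Store one extension for each $D$-dimensional cell that is reached.

Extensions that agree on the bag are interchangeable, and all entries are non-negative. By induction, at height $t$ every allowed extension is therefore matched to within a factor $(1+\xi')^{t+1}$ in every coordinate. At the root this factor is at most $e^{\xi/2}\le1+\xi$. Each axis has $O(\xi^{-1}(H+1)\log(2nb))$ relevant cells, which gives the time bound. □

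**Proof of Proposition 1:** We guess the shape of a trunk and the rounded probabilities of its nodes. We then use Lemma 4 to choose its labels.

*Templates.* A *template* is a rooted tree of depth at most $n$, with a weight $m(v)$ at each node, subject to the following conditions.

- There are at most $1/\delta$ leaves.
- If $Y_i$ is a decision, each node of depth $i-1$ has exactly one child.
- Each weight is a power of $(1+\eta)^{-1}$ in $[\delta,1]$, and the root has weight $1$.
- At most $4\eta^{-3}$ nodes are *marked*, meaning that their weight differs from that of their parent.

The tree can be built by adding at most $1/\delta$ paths. Each is specified by an earlier path, a branching depth and a final depth. The weights are determined by the marked nodes and their weights. So all templates can be enumerated in time $f(\eta)N^{O(\eta^{-3})}$.

Every $T_\pi$ gives a template. Round each probability up to a power of $(1+\eta)^{-1}$, so that
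$$p(h)\le m(h)<(1+\eta)p(h).\tag{5}$$
We must check the number of marked nodes. Weights do not increase along a path, so no marked node is an ancestor of another of the same weight. By (5), at most $(1+\eta)^{j+1}$ marked nodes have weight $(1+\eta)^{-j}$. Summing over the $j$ with $(1+\eta)^j\le1/\delta$ gives at most $(1+\eta)^2/(\eta\delta)\le4\eta^{-3}$.

*Labellings.* Fix a template. A *labelling* gives each node of depth $i\ge1$ a value of $Y_i$, and so associates a history $h_v$ with each node $v$. It is *allowed* if the following hold for each $i\le n$ and each node $v$ of depth $i-1$.

1. The children of $v$ have distinct labels.
2. If $Y_i$ is a chance variable, then $p_i(y\mid h_v)\ge\delta$ for each label $y$ of a child of $v$, and $m(v)p_i(y\mid h_v)\le2\delta$ for every other value $y$.
3. If $Y_i$ is a decision and $y$ labels the child of $v$, then $m(v)g_\theta(h_v,y)\le2$ for all $\theta\in\Theta$.

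An allowed labelling defines a trunk. The labelling of $T_\pi$ on its own template is allowed, by (5) and $\rho_\theta(T_\pi)\le1$.

Put $\gamma=\eta^3/n$. Give each allowed labelling $z$ an integer vector $I(z)$, with one coordinate for each $\theta\in\Theta$ and one for each marked node $v$:
$$I_\theta(z)=\sum\big\lfloor m(v')\,g_\theta(h_{v'},y)/\gamma\big\rfloor,\qquad I_v(z)=\sum\big\lfloor\log_{1+\gamma}\big(1/p_i(y\mid h_{v'})\big)\big\rfloor .$$
In both sums a term corresponds to an edge from a node $v'$ of depth $i-1$ to a child labelled $y$. The first sum is over all decision edges. The second is over the chance edges on the path from the root to $v$. By conditions 2 and 3, all terms are bounded by a polynomial in $n/\eta$, and they can be computed by exact rational arithmetic.

Let $Z_i$ be the tuple of labels at depth $i$. It has at most $k^{1/\delta}$ values. The conditions and terms belonging to $Y_i$ involve only the $Z_j$ with $j\in S_i\cup\{i\}$. Apply Lemma 4 with $\xi=\eta^3$ and $D\le|\Theta|+4\eta^{-3}$. Since $(\log N)^{O(D)}\le f(D)N$, this takes time $f(d,\eta)N^{O(1/\delta)}$.

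Our list consists of the resulting trunks, over all templates, omitting those with an exit of probability above $4\delta$. The total time is as claimed.

*Correctness.* Let $z$ be the labelling of $T_\pi$, and let $z'$ be its match from Lemma 4. Write $T'$ for the trunk of $z'$, and $h'_v$ for its histories.

For a marked node $v$, put $\alpha=(1+\gamma)^{-I_v(z)}$. Each of at most $n$ terms loses less than $1$ in rounding, so
$$\delta\le p(h_v)\le\alpha\le(1+\gamma)^np(h_v)\le e^\eta m(v).$$
Using $I_v(z')\ge I_v(z)/(1+\xi)$ and $\delta^{-\xi}\le e^{\xi/\delta}=e^\eta$, we get
$$p(h'_v)\le(1+\gamma)^{-I_v(z')}\le\alpha^{1/(1+\xi)}\le\alpha\,\delta^{-\xi}\le e^{2\eta}m(v).\tag{6}$$
The bound $p(h'_v)\le e^{2\eta}m(v)$ extends to every node. Indeed, an unmarked node has the same weight as its nearest marked ancestor, or as the root, and probabilities do not increase along paths. By condition 2, every exit of $T'$ has probability at most $2e^{2\eta}\delta\le4\delta$. So $T'$ is on the list.

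The tree has at most $n/\delta$ edges, so rounding lowers $\gamma I_\theta$ by at most $\gamma n/\delta=\eta$. Applying (6), Lemma 4 and (5) in turn gives
$$\rho_\theta(T')\le e^{2\eta}\big(\gamma I_\theta(z')+\eta\big)\le e^{2\eta}\big((1+\eta)^2\rho_\theta(T_\pi)+\eta\big)\le e^{4\eta}\big(\rho_\theta(T_\pi)+\eta\big).$$
For $\eta\le1/11$ we have $e^{4\eta}\le1+5.2\eta\le1.5$. Since $\rho_\theta(T_\pi)\le1$, the right-hand side is at most $\rho_\theta(T_\pi)+7\eta$. □

### Part C: Proof of Theorem 3

In both constructions the variables are ordered as they are introduced, and each decision observes all earlier variables. An *alarm* is a binary chance variable, and a *test* is a binary decision. The *quiet history* of a policy is the complete history it produces when no alarm fires. Until the first alarm fires, the actual history agrees with the quiet one.

**Parts (i) and (ii).** Take a binary constraint satisfaction problem with domain $\{1,\dots,\nu\}$ and $q$ constraints, each a non-empty relation on two distinct variables. We may assume there are at most $2q$ variables. Satisfiability is NP-hard. Under ETH it cannot be decided in time $f(q)\nu^{o(q/\log q)}$ for any computable $f$ [15].

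A *selector* with options $1,\dots,m$ is a sequence $D_1,L_1,\dots,D_m,L_m$. Each $D_o$ is a binary decision. Each $L_o\in\{\text{before},\text{on},\text{after}\}$ is a deterministic chance variable, with the convention $L_0=\text{before}$:

- if $L_{o-1}\neq\text{before}$, then $L_o=\text{after}$;
- otherwise $L_o=\text{on}$ if $D_o=1$ or $o=m$, and $L_o=\text{before}$ in the remaining case.

Exactly one option is on, and any option can be chosen. The diagram begins with one selector for each variable, whose options are its values, and one for each constraint, whose options are its permitted pairs. Nothing random has yet occurred, so a policy fixes one option for each selector.

Next come two *windows* for each variable $a$. Each has a slot for every value $x$, in increasing order in the first window and in decreasing order in the second. Number all the windows $\omega=1,2,\dots$; there are at most $4q$. Put $\beta=1/(64q^2)$.

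Slot $x$ begins with an alarm. It fires with probability $\beta$ if option $x$ of the selector for $a$ is on, and otherwise never fires. The alarm is followed by one test for each constraint on $a$ and each permitted pair that gives $a$ the value $x$. This test is *active* if that pair is on. An active test has utility $(1,0)$ if taken and $(0,1)$ if not. An inactive test has utility $(0,0)$.

Each alarm and each test shares a table with just one $L_o$, so $w\le2$. Exactly $4q$ tests are active: two for each end of each constraint. Hence every element of $\mathcal W$ has the form $(t,4q-t)$ and is maximal, and we can take $\Delta=6q$.

The number of active tests in each window does not depend on the policy. We can therefore define
$$t^*=\sum_{\text{active tests}}\big(1-(1-\beta)^{\omega}\big)\le16q^2\beta=\tfrac14,$$
where $\omega$ is the window of the test.

Suppose the instance is satisfiable. Set all selectors according to a solution, and take a test exactly when some alarm has already fired. This gives $t=t^*$.

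Suppose it is unsatisfiable. The quiet history has probability at least $1-4q\beta\ge15/16$. If a policy takes an active test on this history, then $t\ge15/16$. Otherwise it takes an active test only after an alarm has fired, which has probability at most $1-(1-\beta)^\omega$.

In the latter case, some selected pair disagrees with the value selected for one of its variables. In one of the two windows of that variable, the corresponding test precedes the only alarm of the window that can fire. That test is taken with probability at most $1-(1-\beta)^{\omega-1}$. So $t\le t^*-\beta(1-\beta)^{\omega-1}\le t^*-\beta/2$.

Thus $|t-t^*|\ge\beta/2$ for every policy of an unsatisfiable instance. For $\varepsilon=1/(1000q^3)$ we have $\varepsilon\Delta<\beta/2$. The instance is then satisfiable if and only if some listed value has first coordinate within $\varepsilon\Delta$ of $t^*$. As $N$ is polynomial in $q$ and $\nu$, parts (i) and (ii) follow.

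**Part (iii).** For a formula with $q$ clauses of three literals each, it is NP-hard to distinguish satisfiability from the case where at most $0.9q$ clauses can be satisfied [16].

The diagram begins with a binary decision for each propositional variable. It then has slots $t=1,\dots,3q$, one for each literal occurrence, grouped by clause. Put $\beta=1/(1000q)$ and $\beta_t=\beta^{3q+1-t}$. Just before the slots of a clause, a ternary decision *picks* one of them. Slot $t$ consists of three variables:

1. an alarm, which fires with probability $\beta_t$ if the literal is true, and otherwise never fires;
2. a test, which is said to be *used* if it is taken and its slot was picked;
3. a deterministic binary flag, computed from the previous flag, the pick and the test, which records whether any test has been used.

Using test $t$ has utility $(1/\beta_t,0)$. A final utility of $(0,1)$ is received if no test has been used. This diagram has polynomial size, with $k\le3$ and $w\le3$. Put $z=(q,0.99)$.

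Suppose the formula is satisfiable. Choose a satisfying assignment, pick a true literal in each clause, and take test $t$ exactly when alarm $t$ fires. The first objective is $q$. The second is at least $1-\sum_t\beta_t\ge1-2\beta\ge0.99$. So this policy dominates $z$.

Suppose at most $0.9q$ clauses can be satisfied, and some policy has value $x$ with $1.1x\ge z$. Then $x_2\ge0.9>2\beta$, so no test is used on the quiet history. Test $t$ can therefore be used in only two ways.

- An earlier alarm has fired. This has probability at most $\sum_{t'<t}\beta_{t'}\le2\beta\beta_t$.
- Alarm $t$ is the first to fire. This has probability at most $\beta_t$. It requires the literal to be true, and slot $t$ to be the one picked for its clause on the quiet history.

The first way contributes at most $3q\cdot2\beta=0.006$ to $x_1$ in total. The second contributes at most $1$ for each satisfied clause. Hence $1.1x_1\le0.99q+0.0066<q$, a contradiction. □
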